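# SUBQUADRATIC EVALUATION OF POSITIVE KATZ–PANJER RECURSIONS TO FULL RELATIVE ACCURACY, FOR REGULAR OR FIXED-POINT CLAIM LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Panjer's recursion gives the probabilities $p_0,\dots,p_n$ of a Poisson or negative binomial stopped sum with small relative errors, in quadratic time. The fast Fourier transform is almost linear, but controls only absolute errors. We give deterministic subquadratic algorithms that deliver $b\ge\log_2 n$ correct significant bits of every $p_m$, however small it is. Up to factors polynomial in $b$, the time is $n$ when the claim law is a given sum of boundedly many log-concave or log-convex pieces. For an arbitrary claim law, when all nonzero data lie between $2^{-O(b)}$ and $2^{O(b)}$, the time is $n^{3/2}$, and $n^{4/3}$ for Poisson stopped sums. The bounds $n$ and $n^{3/2}$ also hold, under the same conditions, for the recursions defining the classes $\mathcal C_\gamma$ of Pestana and Velosa. With unrestricted floating-point data the problem is at least as hard as (min,+)-convolution.

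**Key-Words:**

- *Panjer's algorithm; Poisson stopped sums; relative error; fast convolution; log-concavity; sumsets.*

**AMS Subject Classification:**

- 60-08, 65Y20, 68W40, 91G05.

## 1. INTRODUCTION

Let $S=Y_1+\dots+Y_N$, where the claims $Y_i$ are i.i.d. counting random variables with $\mathbb P[Y_i=k]=f_k$, independent of $N$. Suppose that $N$ satisfies the relation of Katz (1965), $\mathbb P[N=j]=(\alpha+\beta/j)\,\mathbb P[N=j-1]$. Panjer (1981) showed that $p_m=\mathbb P[S=m]$ then obeys

$$(1-\alpha f_0)\,p_m=\sum_{k=1}^m\Big(\alpha+\frac{\beta k}{m}\Big)f_k\,p_{m-k}. \tag{1.1}$$

Pestana and Velosa (2004) study the classes $\mathcal C_\gamma$, $-1<\gamma<1$, of laws for which

$$\frac{1-\gamma^m}{1-\gamma}\,p_m=\sum_{k=1}^m r_{k-1}\,p_{m-k},\qquad r_k\ge0 . \tag{1.2}$$

For $\gamma\ge0$ these classes lead from geometric to Poisson stopped sums; see also van Harn and Steutel (1977).

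Equation (1.2), and equation (1.1) for Poisson and negative binomial $N$ (that is, $\alpha\ge0$), are instances of

$$c_m\,p_m=\sum_{k=1}^m\big[a_0+a_1k+a_2(m-k)\big]f_k\,p_{m-k},\qquad m=1,\dots,n, \tag{1.3}$$

with $c_m>0$, $a_i\ge0$, $a_0+a_1>0$ and $f_k\ge0$. For (1.1), take $c_m=m(1-\alpha f_0)$ and $(a_0,a_1,a_2)=(0,\alpha+\beta,\alpha)$. We call (1.3) a *positive Katz–Panjer recursion*. The value $p_0$ is only a scale factor, and we regard it as given.

Direct use of (1.3) takes of the order of $n^2$ operations. Since nothing is subtracted, each $p_m$ comes out with a small *relative* error (Panjer and Wang, 1993). The fast Fourier transform (FFT) needs about $n\log n$ operations, but its errors are *absolute*. Ordinary claim laws produce probabilities of order $2^{-n}$, so recovering them by raising the working precision makes the FFT quadratic as well. Exponential tilting (Grübel and Hermesmeier, 1999) removes only a linear trend from $\log p_m$. The resulting choice between speed and accuracy is discussed by Embrechts and Frei (2009) and Shevchenko (2010).

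We show that for two wide families of claim laws one can have both. Let $b\ge\log_2n$ be the number of significant bits wanted, and write $\tilde O(T)$ for $T\,b^{O(1)}$ bit operations. Call a number *moderate* if it is zero or lies between $2^{-O(b)}$ and $2^{O(b)}$. Probabilities tabulated to $b$ binary places are moderate. We obtain all of $p_1,\dots,p_n$ with relative error at most $2^{-b}$ in the following times.

| Recursion | Condition on the data | Time | Result |
|---|---|---|---|
| (1.3) | $f$ a given sum of $q$ log-concave or log-convex pieces | $\tilde O(qn)$ | Corollary 3.1.1 |
| (1.3) | moderate | $\tilde O(n^{3/2})$ | Corollary 4.1.1 |
| (1.3) | moderate, positive claims in $[k_0,K]$ | $\tilde O(nK/k_0)$ | Corollary 4.2.2 |
| Poisson | moderate | $\tilde O(n^{4/3})$ | Theorem 5.2 |

In the first line the $f_k$ may be exponentially small. In the others the support of $f$ may be very irregular, and neighbouring $p_m$ may differ by enormous factors.

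We know of no earlier subquadratic guarantee of this kind for either family. Linear-time recursions exist when the claims have special algebraic structure (Hipp, 2006; Gerhold and Warnung, 2009). The fast multiplication of van der Hoeven (2008) controls errors relative to the log-concave envelopes of the factors, which can lie far above the individual terms. Wilson and Keich (2016) guarantee relative accuracy by tilting and by splitting the factors according to magnitude, at a cost that depends on the number of parts. Feng and Jin (2025) approximate the cumulative sums of a convolution rather than its terms.

Several of our tools come from optimization problems, in which only the largest term of each sum is needed.

- Monotone row minima are used by Aggarwal *et al.* (1987).
- The grouping in Theorem 4.1 adapts a device of Kosaraju (1989).
- Axiotis and Tzamos (2019) treat one item size at a time by concave convolution.
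- Chan and He (2022) obtain the exponent $4/3$ for change-making, and use bounds of Frobenius type for such problems. Deng, Mao and Zhong (2023) later made change-making almost linear.

The difficulty here is that all terms close to the largest must be added, and there may be quadratically many of them.

Section 2 fixes the arithmetic. Section 3 treats claims of regular shape, and Section 4 claims with arbitrary support. Section 5 combines both methods for Poisson stopped sums. Section 6 discusses the restrictions.

## 2. BASIC RESULTS

Logarithms are to base 2, $n\ge2$, and $b\ge\log n$. We count bit operations on a random access machine. All numbers are stored as *floats* $\mu2^e$, where $\mu\ge0$ and $e$ are integers of $O(b)$ bits. Sequences are nonnegative and vanish at negative indices.

To *compute* $x$ means to find a float $\hat x$ with $|\hat x-x|\le2^{-b}x$. In particular, zeros are found exactly.

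Replacing $b$ by a constant multiple does not change an $\tilde O$ bound. We therefore carry out intermediate steps with relative error $2^{-Cb}$, where $C$ denotes a large constant. A linear map with nonnegative coefficients does not increase the largest relative error of its argument. Hence $n^{O(1)}$ such steps can be chained, and we shall not mention their rounding errors again.

We use two known facts about convolution.

**1.** *Suppose that $y$ and $g$ have length at most $h$, and that within each of them the nonzero terms differ by a factor at most $2^B$. Then $y*g$ can be computed in time $\tilde O(h(B+1))$.*

Scale both to integer sequences of $B+O(b)$ bits, pack each into one integer, and multiply by the method of Schönhage and Strassen (1971).

**2.** *If moreover $B=O(b)$, and the sequences are given as lists with supports $L,A\subset[0,n]$, the time is $\tilde O(|L+A|)$.*

Bringmann, Fischer and Nakos (2022) prove that two nonnegative integer vectors of length $n$, with polynomially bounded entries, can be convolved deterministically in time $t(\log n)^{O(1)}$, where $t$ is the number of nonzero entries of the result. Apply this to each of the $O(b^2)$ pairs of binary digits.

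The passage from convolution to recursion is the usual divide-and-conquer scheme (van der Hoeven, 2002).

**Theorem 2.1.** *Let $\rho\ge1$. Suppose that for each $h\le n+1$ and every sequence $y$, the first $h$ terms of $y*f$ and of $y*(kf_k)_k$ can be computed in time $\tilde O(h\rho)$. Then (1.3) can be solved in time $\tilde O(n\rho)$.*

**Proof:** Keep an accumulator for the right-hand side at each $m$. To solve (1.3) on an interval whose accumulators already contain the contributions of all earlier indices, first solve it on the left half. Next add the contributions of that half to the right half. This takes three convolutions, with $y_j=p_j$ or $y_j=jp_j$. Then solve on the right half. Each of the $O(\log n)$ levels costs $\tilde O(n\rho)$. □

## 3. CLAIMS OF REGULAR SHAPE

Call $g$ *$D$-regular* if it is positive on a finite arithmetic progression, vanishes elsewhere, and on that progression $-\log g$ is within $D$ of a convex function or of a concave function.

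**Theorem 3.1.** *If $g$ is $D$-regular and $y$ is arbitrary, the first $h\le n+1$ terms of $y*g$ can be computed in time $\tilde O(h(D+1))$.*

**Proof:** *Reduction to squares.* After shifting $g$ and splitting $y$ into residue classes, we may suppose that the support of $g$ is an interval $I\subset[0,h)$.

Round $-\log g$ to integers and take the greatest convex minorant, or the least concave majorant, whichever is closer. This gives, in time $\tilde O(h)$, a convex or concave $\Phi$ with rational values of $O(b)$ bits, and a number $D'=O(D+1)$ such that $|\log g_k+\Phi(k)|\le D'$ on $I$.

Write the terms $y_sg_{m-s}$ in an array with rows $m$ and columns $s$, padded so that its side is a power of two. Partition the band $\{m-s\in I\}$ into maximal dyadic squares. The parent of such a square meets one of the two boundary lines of the band, so there are $O(h/U)$ squares of side $U$. It is therefore enough to compute the row sums of one square of side $U$ in time $\tilde O(U(D+1))$.

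Fix such a square, on which $y$ does not vanish identically, and suppose first that $\Phi$ is convex.

*Row minima.* Let $\ell(s)$ be an integer within 1 of $-\log y_s$, with $\ell(s)=\infty$ if $y_s=0$. Put $F(m,s)=\ell(s)+\Phi(m-s)$. For a rectangle $R=[m,m']\times[s,s']$ let

$$\mu(R)=\Phi(m-s')+\Phi(m'-s)-\Phi(m-s)-\Phi(m'-s').$$

This is a sum of second differences of $\Phi$, so it is nonnegative and increases with $R$. When $\ell(s)$ and $\ell(s')$ are finite,

$$F(m,s')-F(m,s)=F(m',s')-F(m',s)+\mu(R). \tag{3.1}$$

Hence the smallest minimizer $\sigma(m)$ of $F(m,\cdot)$ is nondecreasing. By scanning the middle row and recursing, we find all the $\sigma(m)$ with $O(U\log 2U)$ evaluations.

Put $\tau=2D'+Cb$. Call an entry *negligible* if $F(m,s)>F(m,\sigma(m))+\tau$. Omitting any set of negligible entries changes a row sum by a relative amount at most $4U2^{-Cb}$.

*Flat subsquares.* Call a subsquare $Q$ of side $u$ *flat* if $\mu(Q)\le\tau$. Squares of side 1 are flat. The differences $m-s$ in $Q$ fill an interval $[k-u+1,k+u-1]$, and

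$$\mu(Q)=\Phi(k-u+1)+\Phi(k+u-1)-2\Phi(k).$$

By convexity, in a flat square $\Phi$ is within $\tau$ of its chord over this interval. Let $\theta$ be the slope of the chord, and write

$$y_sg_{m-s}=2^{-\theta m}\,\big(y_s2^{\theta s}\big)\big(g_{m-s}2^{\theta(m-s)}\big).$$

The last factor varies by a factor at most $2^{\tau+2D'}$ over $Q$. Every row of $Q$ contains the column with the largest value of $y_s2^{\theta s}$. We may thus drop the columns in which this value is below $2^{-2\tau}$ times its maximum. Fact 1 then gives the row sums of $Q$ in time $\tilde O(u(D+1))$.

*The other subsquares.* Let $Q=[m_1,m_2]\times[s_1,s_2]$ be not flat. Call it *right* if $\sigma(m_2)\le s_1$, *left* if $\sigma(m_1)\ge s_2$, and *crossing* otherwise.

If $Q$ is right, every entry with $m\le m_1$ and $s\ge s_2$ is negligible. This is clear if $y_s=0$. Otherwise (3.1) gives

$$F(m,s)-F(m,\sigma(m_2))\ \ge\ \mu\big([m,m_2]\times[\sigma(m_2),s]\big)\ \ge\ \mu(Q)>\tau .$$

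In the same way, if $Q$ is left, comparison with the column $\sigma(m_1)$ shows that every entry with $m\ge m_2$ and $s\le s_1$ is negligible.

Group the dyadic subsquares of side $u$ into fewer than $2U/u$ *chains*, according to the value of $m_1+s_1$. Within a chain, later rows go with earlier columns. Consider any collection of non-flat squares in one chain.

- Among the right squares, all but the one with the latest rows consist of negligible entries.
- Among the left squares, all but the one with the earliest rows consist of negligible entries.
- At most one square is crossing. Indeed, if $\sigma(m_2)>s_1$, then by monotonicity of $\sigma$ every non-flat square of the chain with later rows is left.

So at most three non-flat squares per chain need to be kept, and $\sigma$ tells us which ones.

*The algorithm.* Start with a list containing the whole square. At each stage, evaluate the flat squares on the list, keep at most three of the others in each chain, and replace each kept square by its four quarters. The list of squares of side $u$ has length $O(U/u)$. Each of the $O(\log 2U)$ stages therefore costs $\tilde O(U(D+1))$.

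If $\Phi$ is concave, reverse the order of the columns and replace $\mu$ by $-\mu$. Then (3.1) holds again, and the argument is unchanged. □

**Corollary 3.1.1.** If $(f_1,\dots,f_n)$ is given as a sum of $q$ sequences that are $D$-regular, then (1.3) can be solved in time $\tilde O(qn(D+1))$.

**Proof:** If $g$ is $D$-regular with support in $[1,n]$, then $(kg_k)_k$ is $(D+\log n)$-regular. Apply Theorem 3.1 to each piece, and then Theorem 2.1. □

Integrating a log-concave or log-convex density over consecutive cells of equal length gives a sequence with the same property. Thus $q=O(1)$ and $D=O(1)$ suffice for the discretized gamma, Weibull, lognormal, Pareto and inverse Gaussian laws, because their log-densities have at most one point of inflection. The same holds for mixtures of boundedly many of them, and after a deductible or a policy limit is imposed.

## 4. CLAIMS WITH ARBITRARY SUPPORT

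We now make no assumption on shape, and assume instead that the data are moderate.

**Theorem 4.1.** *If $g$ has moderate terms and support in $[1,K]$, and $y$ is arbitrary, the first $h\le n+1$ terms of $y*g$ can be computed in time $\tilde O(h\sqrt K)$.*

**Proof:** We may suppose $K\le h$. Cutting $y$ into blocks, it suffices to treat a block of length $K$ in time $\tilde O(K^{3/2})$.

Sort its nonzero terms in decreasing order, and divide them into consecutive groups $G_1,G_2,\dots$ of $\lceil\sqrt K\rceil$ terms, the last possibly shorter. Call a group *narrow* if its terms lie within a factor $2^{Cb}$ of one another, and *wide* otherwise. By Fact 1, the contributions of all narrow groups can be computed in time $\tilde O(K^{3/2})$.

In the same time we convolve the indicator of each group with the indicator of the support of $g$. This gives, for each $m$, the first group $G_i$ that makes a nonzero contribution to $(y*g)_m$, if there is one. Evaluate directly the contribution of $G_i$, if it is wide, and that of the first wide group after $G_i$. This costs $\tilde O(\sqrt K)$ for each $m$.

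Every $y_s$ in a later wide group is at most $2^{-Cb}$ times every term of $G_i$. Since $g$ is moderate, those groups can be omitted when $C$ is large. □

**Corollary 4.1.1.** If the $f_k$ are moderate and vanish for $k>K$, then (1.3) can be solved in time $\tilde O(n\sqrt K)$. In particular, time $\tilde O(n^{3/2})$ suffices for all moderate $f$.

**Proof:** Combine Theorems 4.1 and 2.1. □

This ignores a feature of solutions of (1.3) with moderate data: adding one possible claim cannot make a probability much smaller. The inequality is one-sided, and adding a claim may make a probability vastly larger. The next theorem limits how often that can happen.

**Theorem 4.2.** *Let $\emptyset\ne A\subset[1,\min(K,n)]$ and $c\ge1$. Suppose that the nonzero terms of $w_0,\dots,w_n$ lie in $[2^{-\Delta},2^\Delta]$, and that*

$$w_{m+k}\ge2^{-c}\,w_m\qquad(k\in A,\ 0\le m\le n-k). \tag{4.1}$$

*Put $L_e=\{m:2^e\le w_m<2^{e+1}\}$. Then*

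$$\sum_{e\in\mathbb Z}|L_e+A|=O\big((cn+K\Delta)\log n\big).$$

**Proof:** Put $\ell(m)=-\log w_m$ when $0\le m\le n$ and $w_m>0$. Put $\ell(m)=-\Delta$ when $m>n$, and $\ell(m)=\Delta$ in all other cases. Then $|\ell|\le\Delta$, and

$$\ell(m+k)\le\ell(m)+c\qquad(m\in\mathbb Z,\ k\in A). \tag{4.2}$$

Let $\omega(m)$ be the difference between the largest and the smallest value of $\ell$ on $m-A$. An integer $m$ belongs to at most $\omega(m)+2$ of the sets $L_e+A$. So it is enough to bound $\sum_{m=0}^{2n}\omega(m)$.

Write $tA$ for the set of sums of $t$ elements of $A$, with $0A=\{0\}$. Since $|tA|\le tn+1$, there is some $t=O(\log n)$ with

$$|(t+1)A|\le2\,|tA|.$$

For $x\in(t+1)A$ define

$$\delta(m,x)=\ell(m-x)-\ell(m)+(t+1)c .$$

By (4.2), $\delta(m,x)\ge0$.

Let $k^*\in A$ maximize $\ell(m-k)$. If $x\in k^*+tA$, then $\ell(m-k^*)\le\ell(m-x)+tc$. Also $\ell(m-k)\ge\ell(m)-c$ for all $k\in A$. Hence, for these $|tA|$ values of $x$,

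$$\delta(m,x)\ge\ell(m-k^*)-\ell(m)+c\ge\omega(m).$$

It follows that

$$\omega(m)\le\frac1{|tA|}\sum_{x\in(t+1)A}\delta(m,x). \tag{4.3}$$

For fixed $x$ the sum over $m$ telescopes:

$$\sum_{m=0}^{2n}\delta(m,x)\le2\Delta x+(2n+1)(t+1)c\le(t+1)\big[2K\Delta+(2n+1)c\big].$$

By (4.3) and the choice of $t$, the sum of the $\omega(m)$ is at most twice the last expression. □

**Corollary 4.2.1.** Let $g$ have moderate terms and support $A\subset(K/2,K]\cap[1,n]$. Let $w$ satisfy the hypotheses of Theorem 4.2 with $c=O(b)$. Then $w*g$ can be computed in time $\tilde O(n+K\Delta)$, in such a way that $(w*g)_m$ is available before $w_m$ is read.

**Proof:** Read $w$ in windows of $\lfloor K/2\rfloor+1$ consecutive indices. A window contributes only to indices beyond its end. When a window is complete, split it according to the sets $L_e$, and convolve each nonempty part with $g$ by Fact 2.

Each set $m-A$ meets at most two windows, so the total time is $\tilde O(n+\sum_e|L_e+A|)$. Rounded values of $w$ satisfy the hypotheses of Theorem 4.2 with $c+2$ and $\Delta+1$, so that theorem applies to the values actually read. □

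**Corollary 4.2.2.** Suppose that the $c_m$, $a_i$ and $f_k$ are moderate, and that $f_k=0$ for positive $k$ outside $[k_0,K]\subset[1,n]$. Then (1.3) can be solved in time $\tilde O(nK/k_0)$.

**Proof:** Normalize $p_0=1$. Iterating (1.3) expresses $p_m$ as a sum of $2^{O(bn/k_0)}$ products, each with at most $n/k_0$ moderate factors. So we may take $\Delta=O(bn/k_0)$, both for $(p_m)$ and for $(mp_m)$.

Keeping a single term of (1.3) shows that both sequences satisfy (4.1) with $c=O(b)$, for every $k\ge1$ with $f_k>0$. Split the support of $f$ into dyadic intervals and apply Corollary 4.2.1 to all of them concurrently. □

## 5. POISSON STOPPED SUMS

Let $N$ be Poisson with mean $\beta$, and put $\lambda_k=\beta f_k$. Then

$$\sum_m p_mz^m=p_0\exp\Big(\sum_{k\ge1}\lambda_kz^k\Big).$$

We identify sequences with their generating functions. Equalities and inequalities between them are meant coefficientwise, up to degree $n$.

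Corollary 4.2.2 is slow when large and small claims occur together. For Poisson sums, however, we can introduce the dyadic classes of claim sizes one at a time. For one nonempty class write

$$A=\{k\le n:\ K/2<k\le K,\ \lambda_k>0\},\qquad \Lambda(z)=\sum_{k\in A}\lambda_kz^k,\qquad E=e^{\Lambda}.$$

Panjer's recursion for $E$ is

$$mE_m=\sum_{k\in A}k\lambda_kE_{m-k}. \tag{5.1}$$

We first show that when $A$ is large, $E$ is almost log-concave beyond an initial segment.

**Theorem 5.1.** *Suppose that the $\lambda_k$ are moderate. Let $d=\gcd A$, $a=\max A$ and $D=\lceil2K/|A|\rceil$. The restriction of $E$ to $[(D+1)a,\,n]$ is positive exactly at the multiples of $d$, and is $O(Db)$-regular.*

**Proof:** Clearly $E_x=0$ unless $d$ divides $x$. Define the convex function $\Phi$ by

$$2^{-\Phi(x)}=\inf_{z>0}e^{\Lambda(z)}z^{-x}.$$

Then $E_x\le2^{-\Phi(x)}$. We prove the reverse inequality, up to a factor $2^{O(Db)}$, for a multiple $x$ of $d$ in the stated interval.

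**(1)** The elements of $A$ are distinct in the group $d\mathbb Z/a\mathbb Z$. They generate it, and one of them is zero. We claim that their $D$-fold sumset $DA$ is the whole group.

Kneser's theorem (Nathanson, 1996, Chapter 4) states that

$$|DA|\ge D\,|A+H|-(D-1)|H|,$$

where $H$ is the stabilizer of $DA$. If $DA$ were not the whole group, $H$ would be a proper subgroup, and $A$ would meet at least two of its cosets. Then $|H|\le|A+H|/2$, so $|DA|>D|A|/2\ge K$. This exceeds the order of the group, which proves the claim.

Consequently every multiple $u$ of $d$ in $[Da,(D+1)a]$ is a sum of $D$ elements of $A$ and some further copies of $a$. There are at most $2(D+1)$ summands. By (5.1), $E_{m+k}\ge\lambda_kE_m/n$ when $m+k\le n$. Therefore

$$E_{m+u}\ge2^{-O(Db)}E_m\qquad(m+u\le n). \tag{5.2}$$

**(2)** Put $m=x-(D+1)a$. For $z>0$, let $Z$ be the Poisson stopped sum with $\mathbb P[Z=j]=E_jz^je^{-\Lambda(z)}$. By continuity we can choose $z$ so that $\mathbb P[Z\le m]=1/2$. The number of claims is Poisson with mean $\Lambda(z)$ and does not exceed $Z$. Hence $\Lambda(z)=O(n)$.

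Let $Z'$ be an independent copy of $Z$. Write each of $Z,Z'$ as a sum of $M=\lceil8\Lambda(z)^2\rceil$ i.i.d. Poisson stopped sums. The probability that one of these $2M$ parts contains two or more claims is at most $\Lambda(z)^2/M\le1/8$. So with probability at least $1/8$, we have $Z\le m<Z'$ and all the parts lie in $[0,a]$.

Replace the parts of $Z$ by those of $Z'$ one at a time. This produces $M+1$ variables, each with the law of $Z$. On the event just described, one of them lies in $(m,m+a]$. Thus some $m'\in(m,m+a]$ satisfies

$$E_{m'}z^{m'}e^{-\Lambda(z)}\ge\frac1{8a(M+1)}\ge2^{-O(b)}. \tag{5.3}$$

In particular $d$ divides $m'$, and $u=x-m'$ is admissible in (5.2). Hence $E_x>0$.

**(3)** Put $z_0=2^{-Cb/a}$. All elements of $A$ exceed $a/2$, so $\Lambda(z_0)\le1$ for large $C$. With $z_1=\max(z,z_0)$, inequalities (5.3) and (5.2) give

$$2^{-\Phi(x)}\le e^{\Lambda(z_1)}z_1^{-x}\le e^{1+\Lambda(z)}z^{-m'}z_0^{-u}\le2^{O(Db)}E_{m'}\le2^{O(Db)}E_x .$$

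This is the required inequality. □

**Theorem 5.2.** *If $\lambda_1,\dots,\lambda_n$ are moderate, the probabilities $p_1,\dots,p_n$ of the Poisson stopped sum can be computed in time $\tilde O(n^{4/3})$.*

**Proof:** Treat the $O(\log n)$ dyadic classes in *decreasing* order of $K$, starting with the least power of two that is at least $n$. When we reach the class $A\subset(K/2,K]$, we have already computed

$$y=\exp\Big(\sum_{k>K}\lambda_kz^k\Big),$$

and we need $yE$. We give three methods.

**(1) Time $\tilde O(n|A|)$.** Multiply successively by the factors $\exp(\lambda_kz^k)$, $k\in A$. The coefficients $\lambda_k^j/j!$ of such a factor are log-concave along the multiples of $k$. By Theorem 3.1, each multiplication costs $\tilde O(n)$.

**(2) Time $\tilde O(n\cdot n/K)$.** The sequence $y$ need not satisfy (4.1), so we first modify it. Put $\eta=2^{-Cb}$ and define $w$ by

$$w=y+\eta\Lambda w. \tag{5.4}$$

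By (5.1), $\Lambda E\le nE$. Therefore

$$0\le(w-y)E=\sum_{j\ge1}\eta^j\Lambda^jyE\le2\eta n\;yE, \tag{5.5}$$

and it suffices to compute $wE$.

Equation (5.4) shows that $w$ satisfies (4.1) with $c=O(b)$. This property is preserved by convolution with any nonnegative sequence, so it also holds for every $\Lambda^jw$.

Only claims larger than $K/2$ have been introduced so far. Each coefficient of $\Lambda^jw$ of degree at most $n$ is thus a sum of $2^{O(bn/K)}$ products of $O(n/K)$ moderate factors, where $1/i!$ counts as $i$ factors. Hence we may take $\Delta=O(bn/K)$, which gives $K\Delta=O(bn)$.

By Corollary 4.2.1, we can solve (5.4) in time $\tilde O(n)$, and pass from $\Lambda^jw$ to $\Lambda^{j+1}w$ in the same time. So, for $J\ge1$ and

$$T_J=\sum_{j=0}^J\frac{\Lambda^j}{j!},$$

we can compute $wT_J$ in time $\tilde O(nJ)$. For $J=\lceil2n/K\rceil$ we have $T_J=E$ up to degree $n$.

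**(3) Time $\tilde O(n\cdot K/|A|)$.** Take $D$ and $a$ as in Theorem 5.1, and let $T=T_{2(D+1)}$. Then $0\le T\le E$, and $T=E$ in degrees below $(D+1)a$. Let $E^+$ and $T^+$ be the parts of $E$ and $T$ of degree at least $(D+1)a$. Then

$$wE=wT+2\,wE^+-w\,(E^++T^+). \tag{5.6}$$

Each of the three terms on the right is at most $2wE$. The subtraction therefore increases relative errors only by a constant factor, and it preserves zeros.

The term $wT$ costs $\tilde O(nD)$, by the procedure in (2).

We obtain $E$ from (5.1) in time $\tilde O(n)$, by Corollary 4.2.2. The procedure in (2), applied with $y=1$, gives $T/(1-\eta\Lambda)$ in time $\tilde O(nD)$. This differs from $T$ by at most $2\eta nE$, as in (5.5). So both $E^+$ and $E^++T^+$ are known with the required relative accuracy.

Both sequences are $O(Db)$-regular, by Theorem 5.1 and the inequalities $E^+\le E^++T^+\le2E^+$. By Theorem 3.1, the last two terms of (5.6) also cost $\tilde O(nD)$.

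Finally,

$$|A|\cdot\frac nK\cdot\frac K{|A|}=n .$$

One of the three factors is therefore at most $n^{1/3}$, and the corresponding method takes time $\tilde O(n^{4/3})$. Summing over the classes completes the proof. □

## 6. FURTHER COMMENTS

**1.** With neither a shape condition nor moderate data, the problem contains (min,+)-convolution. That problem asks for all the numbers $\min_{i+j=m}(u_i+v_j)$, given polynomially bounded nonnegative integers $u_i,v_i$, $0\le i<h$. It is a standard benchmark for problems whose direct solution is quadratic (Cygan *et al.*, 2019).

For the reduction, put $L=\lceil\log h\rceil+3$, $\lambda_{4h+i}=2^{-Lu_i}$ and $\lambda_{6h+i}=2^{-Lv_i}$, with all other $\lambda_k$ zero. These are floats of $O(\log h)$ bits. For $0\le m\le2h-2$, the total $10h+m$ can arise only from one claim of each kind. Hence

$$p_{10h+m}/p_0=\sum_{i+j=m}2^{-L(u_i+v_j)}.$$

Since $2^L>4h$, knowing this sum within a factor 2 determines the minimum.

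**2.** Theorem 2.1 and Corollaries 3.1.1 and 4.1.1 remain true if a given nonnegative term is added to the right-hand side of (1.3). Such a term only initializes the accumulators. For a geometric stopped sum with $f_0=0$, the tail probabilities $\psi_m=\mathbb P[S>m]$ satisfy

$$\psi_m=\alpha\,\mathbb P[Y_1>m]+\alpha\sum_{k=1}^mf_k\,\psi_{m-k}.$$

So those bounds also cover discrete ruin probabilities of this form, when the tail of the claim law is supplied.

**3.** Theorem 5.2 has a purely combinatorial case. For a set $B$ of positive integers,

$$\prod_{k\in B}(1-z^k)^{-1}=\exp\Big(\sum_m\lambda_mz^m\Big),\qquad\lambda_m=\frac1m\sum_{k\in B,\ k\mid m}k ,$$

and $\lambda_1,\dots,\lambda_n$ are moderate. The numbers of partitions of $1,\dots,n$ into parts from $B$ can thus be found to $b$ significant bits in time $\tilde O(n^{4/3})$. Writing them down exactly may take of the order of $n^{3/2}$ bits.

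**4.** We have not treated binomial $N$, for which (1.1) can have terms of both signs. We do not know whether the exponents $4/3$ and $3/2$ are optimal for moderate data, and our proof of the former depends on the factorization of Poisson sums. All the bounds are asymptotic, and we have not optimized the powers of $b$.
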